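\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\un}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Reshaping Felsenthal Owen power through a priori unions: a cube-root law for large weighted voting games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The Felsenthal Owen index, introduced by Mascareñas-Pazos, Lorenzo-Freire and Alonso-Meijide [arXiv:2507.01621, 2025], measures power in voting bodies whose members are grouped into a priori unions. Its application to the International Monetary Fund showed that the grouping alters the distribution of power. This paper studies how far that effect can go. Fix a weighted voting game with $n$ players, relative quota $q\in(0,1)$ and largest relative weight $\delta$. Fix also a target distribution that gives no player more than $K$ times her relative weight, where $K\ge 1/\min\{q,1-q\}$. We prove that some partition into at most $u$ unions attains the target with $\ell_1$ error $O\big((K/u+(K\delta)^{1/3})\ln^4 n\big)$, with the weights and the quota unchanged. For equal weights and fixed $q$ and $K$, this bound is optimal up to the logarithmic factor, so the worst-case error has order $n^{-1/3}$ up to that factor. The Owen value admits no such approximation. Finally, for a fixed quota and a bounded ratio between weights, no sufficiently large game has a union structure that is $\gamma$-stable, in the sense of Hart and Kurz, under Felsenthal Owen payoffs.

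\vspace{1mm}
\noindent\textbf{Keywords:} Weighted voting games, Power, Felsenthal Owen index, A priori unions, Constituency design, Stability.

\section{Introduction}
The rules of a voting body are usually described by its weights and its quota, and most debates on reform concern these numbers. However, the way in which the members are grouped may matter more. Consider 101 members with one vote each who decide by simple majority. Suppose that twenty of them form ten pairs, another 31 form a bloc, and the other fifty stay alone. The ten pairs and the bloc are then the only way of assembling a majority from eleven groups, and ten groups never suffice. If agreements involve as few groups as possible and the gains are shared equally among those groups, the twenty paired members obtain $10/11$ of the total.

Power indices make such reasoning precise. The Shapley--Shubik index~\cite{SS} is based on how often a player is pivotal, while the index of Felsenthal~\cite{Fel}, characterized in~\cite{FS}, considers only the winning coalitions of least size. Owen~\cite{Owen} incorporated a partition of the players into a priori unions. Mascareñas-Pazos, Lorenzo-Freire and Alonso-Meijide~\cite{MLA} combined the last two ideas in the \textit{Felsenthal Owen index}. They found that the constituencies of the International Monetary Fund (IMF) move a considerable amount of power between countries, and they suggested using the index when constituencies are restructured. This raises a basic question: \emph{once the weights and the quota are fixed, which distributions of power can be produced by choosing the unions?}

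The closest line of research is the inverse power index problem, in which one chooses the \emph{game} so as to meet a target. Alon and Edelman~\cite{AE} and Kurz~\cite{Kurz} found obstructions for concentrated targets, and algorithms are given in~\cite{DDS,KN}. The effect of unions has been computed for particular partitions, such as the actual IMF constituencies~\cite{AB,MLA} or a regrouping of the European members~\cite{BGP}. We know of no earlier approximation theorem in which the game is given and only the partition varies.

In this paper we show that, in a large body, the unions alone can override the weights and the quota. Every target is approximately attainable, provided that the weights are small, the quota is not too close to $0$ or $1$, and the target shares are not too large relative to the weights (Theorem~\ref{th:main}). For equal weights, a fixed quota and target shares of order at most $1/n$, the worst-case error with at most $u$ unions is
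\[
\frac1u+\frac1{n^{1/3}}
\]
up to logarithmic factors (Theorems~\ref{th:main} and~\ref{th:lower}). Thus, accuracy improves until there are about $n^{1/3}$ unions and then stops improving. By contrast, one of these targets stays at a constant distance from the Owen value of every partition. We also show that, when the players choose the unions themselves, large games with a fixed quota and comparable weights have no $\gamma$-stable structure (Theorem~\ref{th:stable}).

Two known ideas enter the proofs. Wasting weight in unions that are too heavy or too light is the analogue of packing and cracking in gerrymandering~\cite{OG}. Counting subsets through independent variables with logistic probabilities is the device behind rejective sampling~\cite{Hajek} and the maximum entropy method of~\cite{BH}.

The remainder of the paper has the following structure. Section~2 fixes the notation. Section~3 proves the approximation theorem and its optimality. Section~4 deals with the formation of constituencies. After some concluding comments, the Appendix proves the counting lemma used in Section~3.

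\section{Preliminaries}
\subsection{Weighted voting games}
Let $N=\{1,\ldots,n\}$, with $n\ge2$. For $x\in\mathbb{R}^N$ and $S\subseteq N$ we write $x(S)=\sum_{i\in S}x_i$ and $\|x\|=\sum_{i\in N}|x_i|$. The vector $x|_S$ agrees with $x$ on $S$ and vanishes elsewhere. A \textit{distribution} is a non-negative vector with $x(N)=1$, and $\un_S$ denotes the uniform distribution on a non-empty set $S$. The letter $C$ stands for positive absolute constants, which may differ from line to line.

A \textit{weighted voting game} $[q;w]$ is given by a distribution $w$ of weights and a quota $q\in(0,1)$. Its set of winning coalitions is $W=\{S\subseteq N\mid w(S)\ge q\}$. Throughout,
\[
\delta=\max_{i\in N}w_i,\qquad \eta=\min\{q,1-q\}.
\]
For any simple game, $W^{ls}$ denotes the set of winning coalitions with the smallest number of members. The \textit{Felsenthal index} is
\[
\psi(N,W)=\frac1{|W^{ls}|}\sum_{S\in W^{ls}}\un_S .
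\]

\subsection{Weighted voting games with a priori unions}
Let $P=\{P_k\}_{k\in U}$ be a partition of $N$ into \textit{unions}. The \textit{surplus} of $R\subseteq U$ is $s(R)=\sum_{k\in R}w(P_k)-q$. The \textit{quotient game} $(U,\overline W)$ has as winning coalitions the sets $R$ with $s(R)\ge0$. We write $c$ for the common size of the members of $\overline W^{ls}$. For $k\in R\in\overline W^{ls}$, the \textit{internal game} $(P_k,W_{R,k})$ is given by
\[
W_{R,k}=\{S\subseteq P_k\mid w(P_k\setminus S)\le s(R)\}.
\]
The \textit{Felsenthal Owen index}~\cite{MLA} is the distribution
\begin{equation}\label{eq:def}
\Psi(N,W,P)=\frac1c\;\E\sum_{k\in R}\psi(P_k,W_{R,k}),
\end{equation}
where $R$ is drawn uniformly from $\overline W^{ls}$ and each summand is extended by zeros outside $P_k$.

\begin{example}\label{ex}
Split a coalition $S\in W^{ls}$ into $c$ unions with at least two members each, and leave the other players alone. Any other family of at most $c$ unions covers fewer than $|S|$ players, and so it loses. Hence, a member of a union $P_k\subseteq S$ obtains $1/(c|P_k|)$, and the players outside $S$ obtain nothing.
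\end{example}

When the surplus is small, a union of players with similar weights divides its share almost equally.

\begin{lemma}\label{le:inside}
Suppose that the weights in a non-empty set $B\subseteq N$ are positive and differ by a factor of at most $2$. Then $\|\un_S-\un_B\|\le 4w(B\setminus S)/w(B)$ for every non-empty $S\subseteq B$. In particular, if $B=P_k$ and $k\in R\in\overline W^{ls}$, then
\[
\|\psi(P_k,W_{R,k})-\un_{P_k}\|\le 4s(R)/w(P_k).
\]
\end{lemma}
\begin{proof}
We have $\|\un_S-\un_B\|=2|B\setminus S|/|B|$, and each member of $B$ weighs at least $w(B)/(2|B|)$. For the second claim, average over $S\in(W_{R,k})^{ls}$.
\end{proof}

\section{The attainable distributions of power}
\subsection{The approximation theorem}

\begin{theo}\label{th:main}
There is an absolute constant $C$ with the following property. Let $(N,W)$ be a weighted voting game $[q;w]$, let $K\ge1/\eta$, and let $\sigma$ be a distribution with $\sigma_i\le Kw_i$ for all $i\in N$. For every integer $u\ge1$ there is a partition $P$ of $N$ into at most $u$ unions such that
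\[
\|\Psi(N,W,P)-\sigma\|\le C\left(\frac Ku+(K\delta)^{1/3}\right)\ln^4n .
\]
\end{theo}

Some restriction on the target is unavoidable: null players obtain $0$ under every partition, and a player who cannot win alone obtains at most $1/2$. Letting $u$ grow gives three consequences.

\begin{cor}\label{cor}
In a weighted voting game $[q;w]$, each of the following is achieved by some partition.
\begin{enumerate}[label=(\roman*)]
\item Power is proportional to weight up to an error $C(\delta/\eta)^{1/3}\ln^4n$.
\item A prescribed coalition $S$ of positive weight holds all the power except for at most $C(\delta/\min\{\eta,w(S)\})^{1/3}\ln^4n$.
\item If the weights differ by a factor of at most $\rho$, a prescribed distribution with largest share $\Delta$ is attained up to an error $C(\rho\Delta/\eta)^{1/3}\ln^4n$.
\end{enumerate}
\end{cor}
\begin{proof}
Take $\sigma=w$ in (i) and $\sigma=w|_S/w(S)$ in (ii). In (iii), take $K=\Delta/(\eta\min_iw_i)$, which is at least $1/\eta$ because $\Delta\ge1/n$.
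\end{proof}

Example~\ref{ex} only reaches targets supported on a single winning coalition of least size. For a general target, many unions must enter the least size coalitions of the quotient game with prescribed frequencies. We give these unions almost the same weight and encode the frequencies in the small differences between them. The next lemma makes this possible. It requires a few auxiliary unions, whose role is to prevent the sums of weights from clustering on a lattice.

Given a positive integer $L$, the \textit{auxiliary list} consists of $200L^3$ copies of $0$, $200L^3$ copies of $-1$, and $200L$ copies of $-2^{-j}$ for each $j=1,\ldots,L$. Its length is $r=400L^3+200L^2$.

\begin{lemma}\label{le:count}
There is an absolute constant $C_0$ with the following property. Let $C_0L^3\le D\le e^{L/9}$. Let $(a_k)_{k\in I}$ be a finite family in $[-L,0]$ that contains, for each entry $b$ of the auxiliary list, a separate member lying in $[b-1/D,b]$. Put $p_k=e^{a_k}/(1+e^{a_k})$ and assume that $\lambda=\sum_kp_k\le2D$.

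Then there are an integer $m$ with $|m-\lambda|\le1$ and a real number $t_0$ such that the following holds whenever $|t-t_0|\le1/D$. The family
\[
\mathcal F_t=\{R\subseteq I\mid |R|=m,\ a(R)\ge t\}
\]
is non-empty, $-3DL\le t\le0$, and a uniformly chosen $R\in\mathcal F_t$ satisfies
\[
\sum_{k\in I}\big|\Pr(k\in R)-p_k\big|\le C\sqrt L,\qquad \E[a(R)-t]\le2L .
\]
\end{lemma}

The lemma is proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\quad\\
\noindent\textbf{Parameters.} Put
\[
L=\lceil3\ln n\rceil,\quad D=\min\Big\{\frac u{20K},\,(48K\delta L)^{-1/3}\Big\},\quad F=\frac1{4KD},\quad \tau=D\delta .
\]
It is enough to find a partition into at most $u$ unions with error at most $CL^3/D$. The error never exceeds $2$, so we may assume that $D\ge\max\{C_0L^3,100r\}$; otherwise $P=\{N\}$ will do. Since $\delta\ge1/n$, we have $D\le n^{1/3}\le e^{L/9}$. The definitions also give
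\begin{equation}\label{eq:par}
\delta\le L\tau\le\frac F{12D},\qquad K\delta\le\frac1{4D^2},\qquad K\le\frac n4,\qquad 11rF\le\frac\eta{30}.
\end{equation}
Replacing $\sigma$ by $(1-1/n)\sigma+w/n$ moves it by at most $2/n\le2/D$. Hence, we may assume that $w_i/n\le\sigma_i\le Kw_i$ for all $i$.

\medskip\noindent\textbf{Ordering the players.} The players of weight below $n^{-2}$ have total weight at most $\delta$. Choose a \textit{reserve} $A$ that contains them and satisfies $10rF\le w(A)\le10rF+\delta$. Then $\sigma(A)\le3r/D$.

Divide $N\setminus A$ into at most $2L$ \textit{classes}, according to the interval $(2^{-j-1},2^{-j}]$ that contains $w_i$. List these players class by class, and by non-increasing $\sigma_i$ inside each class. Cut the list into an initial segment $H$ and a final segment $T$ so that
\begin{equation}\label{eq:cut}
q-5rF\le w(H)+DF\sigma(T)\le q-5rF+\delta .
\end{equation}
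Such a cut exists. Indeed, the middle expression is at most $DF\le q/4$ when $H=\emptyset$, it equals $1-w(A)\ge q$ when $T=\emptyset$, and it grows by at most $\delta$ when one player passes from $T$ to $H$.

\medskip\noindent\textbf{Blocks.} In each class, cut the part lying in $H$ greedily into consecutive \textit{$H$-blocks} $B$ with
\[
1/D\le\sigma(B)\le1/D+K\delta .
\]
Each of them weighs at least $1/(KD)=4F$. Similarly, cut the part lying in $T$ into consecutive \textit{$T$-blocks} $B$ with $F\le w(B)\le F+\delta$. Each class leaves at most two \textit{remainders}, each of target mass below $1/D$. The remainders therefore have total target mass at most $4L/D$.

The target is almost constant on most blocks. For a block $B$,
\[
\big\|\sigma|_B-\sigma(B)\un_B\big\|\le2\Big(\sigma(B)-|B|\min_{i\in B}\sigma_i\Big)\le2\sigma(B)\ln\frac{\max_{i\in B}\sigma_i}{\min_{i\in B}\sigma_i}.
\]
Outside $A$ we have $n^{-3}\le\sigma_i\le1$, so these logarithms add up to at most $L$ in each class. Since $\sigma(B)\le2/D$ for every block,
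\begin{equation}\label{eq:flat}
\sum_B\big\|\sigma|_B-\sigma(B)\un_B\big\|\le8L^2/D .
\end{equation}

\medskip\noindent\textbf{Marginal unions.} For a $T$-block $B$, put $p_B=D\sigma(B)$. By~\eqref{eq:par},
\[
n^{-2}\le DF/n\le p_B\le DK(F+\delta)\le1/2 .
\]
Hence, $b=\ln(p_B/(1-p_B))$ lies in $[1-L,0]$. Remove players from $B$ one at a time until its weight is at most $F+\tau b$. As $\delta/\tau=1/D$, the result is a union $P_k$ with
\begin{equation}\label{eq:marg}
w(P_k)=F+\tau a_k,\qquad b-1/D\le a_k\le b .
\end{equation}
The removed weight is at most $L\tau+\delta\le F/(6D)$. By Lemma~\ref{le:inside}, and because $a\mapsto\ln(e^a/(1+e^a))$ has derivative in $(0,1)$,
\begin{equation}\label{eq:trim}
\|\un_{P_k}-\un_B\|\le1/D,\qquad (1-1/D)p_B\le p_k\le p_B .
\end{equation}
Next, for each entry $b$ of the auxiliary list, form a union that satisfies~\eqref{eq:marg} from unused members of $A$. This consumes a weight of at most $rF$. We call all the unions built in this step \textit{marginal} and index them by $I$.

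We have $\lambda\le D+r\le2D$, so Lemma~\ref{le:count} applies and provides $m$ and $t_0$. By~\eqref{eq:trim}, $|\lambda-D\sigma(T)|\le r/2+4L+1$, and therefore
\begin{equation}\label{eq:m}
|m-D\sigma(T)|\le r .
\end{equation}

\medskip\noindent\textbf{Heavy and light unions.} Put $x_0=q-w(H)-mF-\tau t_0$. Lemma~\ref{le:count} and~\eqref{eq:par} give $|\tau t_0|\le F/4$. Together with~\eqref{eq:cut} and~\eqref{eq:m}, this yields $3rF\le x_0\le7rF$. The unused part of $A$ weighs at least $9rF$, so it contains a set $A'$ with $x_0\le w(A')\le x_0+\delta$. Merge $A'$ and the remainders lying in $H$ into one \textit{balancing union}.

The balancing union and the $H$-blocks are the \textit{heavy} unions. Each weighs at least $4F$. Let $\ell$ be their number and $w^*=w(H)+w(A')$ their total weight. By construction and Lemma~\ref{le:count},
\begin{equation}\label{eq:quota}
q=w^*+mF+\tau t,\qquad\text{where } t_0-1/D\le t\le t_0\ \text{ and }\ -F/4\le\tau t\le0 .
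\end{equation}
Group all the remaining players into \textit{light} unions of weight at most $F/2$, in such a way that at most one weighs less than $F/4$. This completes the partition $P$. It has at most $4/F+1\le20KD\le u$ unions.

\medskip\noindent\textbf{The quotient game.} Suppose that a family $R$ of unions omits $j$ heavy unions and contains $j'$ light ones. Marginal unions weigh at most $F$, so
\begin{equation}\label{eq:weight}
\sum_{k\in R}w(P_k)\le w^*+(|R|-\ell)F-3jF-j'F/2 .
\end{equation}
By~\eqref{eq:quota}, if $R$ is winning and $|R|\le\ell+m$, then $|R|=\ell+m$ and $j=j'=0$. A family of this form wins exactly when its marginal part belongs to $\mathcal F_t$, which is non-empty. Consequently, $c=\ell+m$, and a uniform member of $\overline W^{ls}$ consists of all the heavy unions and a uniform member of $\mathcal F_t$. In particular,
\begin{equation}\label{eq:surplus}
\E\,s(R)\le2L\tau\le F/(6D).
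\end{equation}
There are at most $D$ $H$-blocks, and each satisfies $0\le D\sigma(B)-1\le1/D$. Hence, $|\ell-D\sigma(H)|\le4L+2$. With~\eqref{eq:m} and $\sigma(A)\le3r/D$, we obtain $|c-D|\le5r$, and so $c\le2D$.

\medskip\noindent\textbf{The error.} We transform the expression for $c\Psi$ given by~\eqref{eq:def} into $D\sigma$, and bound the change in norm at each step.
\begin{enumerate}[label=(\roman*)]
\item Delete the terms of the auxiliary unions and of the balancing union. The change is at most $r+1$.
\item Replace each remaining $\psi(P_k,W_{R,k})$ by $\un_{P_k}$. Each of these unions lies in one class and weighs at least $F/2$. By Lemma~\ref{le:inside} and~\eqref{eq:surplus}, the change is at most $8c\,\E s(R)/F\le3$.
\item Replace $\un_{P_k}$ by $\un_B$, where $B$ is the block from which $P_k$ was formed. By~\eqref{eq:trim}, the change is at most $c/D\le2$.
\item The coefficient of $\un_B$ is now $\Pr(k\in R)$. Replace it by $D\sigma(B)$. The change is at most $1$ over the $H$-blocks. By Lemma~\ref{le:count} and~\eqref{eq:trim}, it is at most $C\sqrt L+1$ over the $T$-blocks.
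\item Replace $D\sigma(B)\un_B$ by $D\sigma|_B$. By~\eqref{eq:flat}, the change is at most $8L^2$.
\item Add the restriction of $D\sigma$ to the reserve and the remainders. The change is at most $3r+4L$.
\end{enumerate}
Thus, $D\|\Psi-\sigma\|\le|c-D|+\|c\Psi-D\sigma\|\le CL^3$, as required.
\end{proof}

\subsection{Optimality and comparison with the Owen value}
The cube root in Theorem~\ref{th:main} comes from a competition for weight. An accuracy of $1/D$ calls for about $D$ unions of different sizes. Their differences in size add up to about $D^2$ votes, and this total must fit within the size of a single union. Hence, about $D^3$ votes are needed. The next result makes this argument rigorous.

We also consider the Owen value $\Phi$~\cite{Owen}. We use only that it gives each union its Shapley--Shubik index in the quotient game, and that it treats symmetric members of a union equally.

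\begin{theo}\label{th:lower}
For each $q\in(0,1)$ there are $\kappa>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $w_i=1/n$ and $\sigma_i=\frac{2(n+i)}{n(3n+1)}$ for all $i\in N$. Then every partition $P$ into at most $u$ unions satisfies
\[
\|\Psi(N,W,P)-\sigma\|\ge\kappa\Big(\frac1u+\frac1{n^{1/3}}\Big)\qquad\text{and}\qquad\|\Phi(N,W,P)-\sigma\|\ge\kappa .
\]
\end{theo}

This target satisfies $\frac12w_i\le\sigma_i\le2w_i$, so it is covered by Theorem~\ref{th:main} for every $K\ge1/\eta$.

\begin{proof}
Let $\varepsilon$ be the error of either index, and put $\beta=8\varepsilon+1/n$. Let $n_s$ be the number of players who belong to unions of size $s$. By symmetry, these players all have the same power, whereas their targets are at least $1/(2n^2)$ apart. They therefore contribute at least $(n_s^2-1)/(8n^2)$ to $\varepsilon$. It follows that $\sum_sn_s^2\le\beta n^2$. By the Cauchy--Schwarz inequality,
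\begin{equation}\label{eq:sizes}
\text{the unions of any $d$ given sizes contain at most $n\sqrt{d\beta}$ players.}
\end{equation}

\noindent\textbf{The Felsenthal Owen index.} Applying~\eqref{eq:sizes} to all the unions gives $\beta\ge1/u$. Let $s_1\ge s_2\ge\cdots$ be the sizes of the unions. The $c$ largest unions win, so~\eqref{eq:sizes} also gives $c\ge q^2/\beta$. The $c-1$ largest unions lose. Hence, every $R\in\overline W^{ls}$ satisfies
\[
\sum_{k\in R}\max\{s_c-s_k,0\}\le\sum_{k\le c}s_k-\sum_{k\in R}s_k<s_c\le\frac nc .
\]
Consequently, for an integer $d\ge1$, the unions of size at most $s_c-d$ have total power at most $n/(c^2d)$.

Suppose that $\beta\le(1-q)^2/4$, and take $d=\lfloor(1-q)^2/(4\beta)\rfloor\ge(1-q)^2/(8\beta)$. The unions of size greater than $s_c$ contain fewer than $qn$ players. By~\eqref{eq:sizes}, those of sizes $s_c-d+1,\ldots,s_c$ contain at most $(1-q)n/2$. So at least $(1-q)n/2$ players lie in unions of size at most $s_c-d$, and their target mass is at least $(1-q)/4$. Since $\varepsilon\le(1-q)/8$,
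\[
\frac{1-q}8\le\frac n{c^2d}\le\frac{8n\beta^3}{q^4(1-q)^2}.
\]
In all cases, then,
\[
\beta\ge\tfrac14\min\big\{(1-q)^2,\ (1-q)q^{4/3}n^{-1/3}\big\}.
\]
For large $n$ this exceeds $2/n$, so $\varepsilon\ge\beta/16$. Together with $\beta\ge1/u$, this proves the first inequality.

\medskip\noindent\textbf{The Owen value.} Neyman's theorem~\cite{Ney} (see also~\cite[Theorem~1]{KurzNote}) provides $\delta_0>0$, depending only on $q$, with the following property. In any weighted voting game with quota $q$ and all weights below $\delta_0$, the Shapley--Shubik index is within $1/20$ of the weight vector.

Suppose that $\beta<\delta_0^2$. By~\eqref{eq:sizes} with $d=1$, the theorem applies to the quotient game, and so $\|\Phi-\un_N\|\le1/20$. On the other hand, $\|\sigma-\un_N\|\ge(n^2-1)/(8n^2)\ge1/10$ for $n\ge3$. Thus, either $\varepsilon\ge1/20$ or $8\varepsilon+1/n\ge\delta_0^2$, which proves the second inequality.
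\end{proof}

\begin{rem}
Consider three of the properties studied in~\cite{MLA}: being a coalitional Felsenthal index, the quotient game property, and symmetry inside unions. In a game with equal weights, they force each member of $P_k$ to receive $\psi_k(U,\overline W)/|P_k|$. For equal weights, both of our bounds for $\Psi$ therefore hold for every index with these three properties.
\end{rem}

\section{Application: the formation of constituencies}
In the IMF, the constituencies are negotiated by the countries themselves, and the stakes are high. According to~\cite{MLA}, under the $50\%$ quota the winning coalitions of least size have nine members, and 77 countries belong to one of them. Split such a coalition into a pair and a group of seven, as in Example~\ref{ex}. This shows that each of those 77 countries has index $1/4$ under some partition. The index reported for the United States under the constituencies of March 2025 is $0.1429$.

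One may hope that incentives select a few of the many attainable distributions. The possibility of leaving a union alone does not do so.

\begin{rem}
Take the partition into heavy, marginal and light unions built in the proof of Theorem~\ref{th:main}. A player who leaves her union, while her partners stay together, obtains $0$. Indeed, $\mathcal F_{t+1/D}\neq\emptyset$, so some family of $c$ unions had surplus at least $\delta$ and still wins without her. By~\eqref{eq:quota} and~\eqref{eq:weight}, she and any $c-1$ other unions weigh at most $w^*+(m-1)F+\delta<q$.
\end{rem}

Joint deviations lead to the opposite extreme. In the $\gamma$ model of Hart and Kurz~\cite{HK}, a non-empty coalition $T$ may reorganize itself into any unions it wishes. The old unions disjoint from $T$ persist, and all the other players outside $T$ become singletons. A \textit{$\gamma$-stable} partition admits no such deviation that strictly benefits every member of $T$. Hart and Kurz evaluate partitions by the Owen value. Here the payoffs are given by $\Psi$.

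\begin{theo}\label{th:stable}
For every $q\in(0,1)$ and $\rho\ge1$ there is $n_0$ with the following property. If a game $[q;w]$ has at least $n_0$ players and its weights differ by a factor of at most $\rho$, then no partition is $\gamma$-stable for the Felsenthal Owen index.
\end{theo}

\begin{proof}
Note that $1/(\rho n)\le w_i\le\rho/n$. Below, $n$ is large, and ``bounded'' and $o(1)$ refer to bounds that depend only on $q$ and $\rho$. Fix a partition $P$, and put $x=\Psi(N,W,P)$ and $\mu=\eta/(8\rho)\le1/16$. Call a player \textit{rich} if $x_i>1/(\mu n)$. There are at most $\mu n$ rich players, so their total weight is at most $\eta/8$.

\medskip\noindent\textbf{Choice of a scale.} Let $\nu(f)$ be the number of unions of weight at least $f$. Since the total weight is $1$, we have $\sum_{j\ge0}2^{-j}\nu(2^{-j})\le2$. Hence, any $\lceil32\rho/\mu^2\rceil$ consecutive values of $j$ include one for which $f=2^{-j}$ satisfies $f\nu(f)\le\mu^2/(16\rho)$. We can thus choose $f$ so that $D=\mu/(16\rho f)$ is bounded and
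\[
D\ge\mu^{-2},\qquad \nu(f)\le\mu D .
\]
As $\nu(f)$ is bounded and $\delta=o(1)$, there is $F\in[f+\delta,2f]$ such that no union has its weight in $[F-\delta,F)$. Call a union \textit{large} if it weighs at least $F$.

\medskip\noindent\textbf{The deviating coalition.} From each large union that has at least $\lceil\rho\rceil$ non-rich members, select $\lceil\rho\rceil$ of them; together they weigh at least $\delta$. Let $A$ be the set of all selected players, and let $V$ be the set of members of the other large unions. Then $w(A)=o(1)$, $x(A)=o(1)$ and $w(V)\le\eta/8+o(1)$.

Add to $A$ the other non-rich players outside $V$, in non-decreasing order of $x_i$, until the resulting set $T_0$ satisfies
\[
q\le w(T_0)+w(V)<q+\delta .
\]
This is possible because the non-rich players weigh at least $1-\eta/8\ge q$. The players outside $T_0\cup V$ weigh at least $\eta/2$, so there are at least $4\mu n$ of them. Each has at least as much power as any member of $T_0\setminus A$. Therefore,
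\[
x(T_0)\le\frac1{1+4\mu}+o(1)\le1-3\mu .
\]
Let $T\subseteq T_0$ be minimal with respect to inclusion such that $T\cup V$ wins. Since $w(T_0\setminus T)<\delta$, the coalition $T$ meets every large union outside $V$. Moreover, $w(T)\ge\eta/2$, so $|T|\ge4\mu n$.

\medskip\noindent\textbf{The new unions.} For $i\in T$, put $y_i=x_i+\mu/n$. Then $\mu/n\le y_i\le2/(\mu n)$ and $y(T)\le1-2\mu$. List $T$ by non-increasing $y_i$ and cut it into consecutive blocks. A block that starts with player $i$ receives $\lfloor1/(Dy_i)\rfloor$ members, except that the last block may be incomplete. The size of a complete block lies between $\lfloor8\rho fn\rfloor$ and $\mu n$, so there are at least two blocks. A complete block $B$ with first member $i$ and last member $j$ satisfies
\[
(1+o(1))\,Dy(B)\ge y_j/y_i\ge1-\ln(y_i/y_j).
\]
Summing over the complete blocks, we find that the total number of blocks is at most
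\[
(1-2\mu)D+\ln(2/\mu^2)+2\le(1-\mu)D,
\]
where we used $\mu D\ge1/\mu\ge\ln(2/\mu^2)+2$.

If the last block is smaller than the preceding one, redivide these two blocks as evenly as possible. Every block $B$ now has at least $3\rho fn$ members, so that $w(B)\ge F$. It also satisfies $|B|\le1/(Dy_i)$ for all $i\in B$.

Let $T$ deviate by forming these blocks. Let $R$ consist of the blocks and the unions contained in $V$, so that $|R|\le D$. The family $R$ wins with a surplus below $\delta$. Its members weigh at least $F$, and every other union of the new partition weighs less than $F-\delta$. Hence, $R$ is the only winning family of least size. By the minimality of $T$, the only winning coalition in the internal game of a block is the whole block. Each member $i$ of a block $B$ therefore obtains
\[
\frac1{|R|\,|B|}\ge\frac1{D|B|}\ge y_i>x_i ,
\]
and $P$ is not $\gamma$-stable.
\end{proof}

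\section*{Conclusion}
The redistribution of power observed in the IMF is an instance of a general phenomenon. When the weights are small and the quota is not extreme, these two data place very few restrictions on Felsenthal Owen power. Depending on the unions, the same game can yield nearly proportional representation or give almost all the power to a small group. In such bodies, a reform assessed with this index has to specify the constituencies as well as the weights. Moreover, in large games with comparable weights, free negotiation in the $\gamma$ model does not lead to a stable structure.

Our results are asymptotic, and the constants are too large to give numerical guarantees for a body of the size of the IMF. We have not determined the correct power of the logarithm in Theorem~\ref{th:main}. It also remains open whether Theorem~\ref{th:stable} holds for the other stability notions of~\cite{HK}, or without a bound on the ratio between weights.

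\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{le:count}]
The constants $C$ below do not depend on $C_0$, which we take sufficiently large. Let $X_k$, $k\in I$, be independent Bernoulli variables with means $p_k\le1/2$. Define
\[
Z=\sum_kX_k,\qquad Y=\sum_ka_kX_k,\qquad v_k=p_k(1-p_k),\qquad V=\sum_kv_k,
\]
\[
\bar a=\frac1V\sum_kv_ka_k,\qquad\Gamma=\sum_kv_k(a_k-\bar a)^2,\qquad J=(V\Gamma)^{-1/2}.
\]
The indices associated with the auxiliary list have $v_k\ge1/10$. A pair of indices associated with $0$ and $-1$ contributes at least $1/80$ to $\Gamma$. Hence,
\[
1\le V\le2D,\qquad L^3\le\Gamma\le2DL^2,\qquad J\ge D^{-2}.
\]
Let $m$ be a mode of $Z$. Darroch~\cite{Dar} proved that a mode of a sum of independent Bernoulli variables differs from its mean by at most $1$, so $|m-\lambda|\le1$. By Chebyshev's inequality, $\Pr(|Z-\lambda|\le2\sqrt V)\ge3/4$, which gives $\Pr(Z=m)\ge1/(7\sqrt V)$.

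\medskip\noindent\textbf{The characteristic function.} For $(\theta,s)\in\Omega=[-\pi,\pi]\times[-D/2,D/2]$, put $x_k=\theta+sa_k$ and
\[
M=\exp\Big(-\sum_kv_k(1-\cos x_k)\Big),\qquad Q=\sum_kv_kx_k^2=V(\theta+s\bar a)^2+\Gamma s^2 .
\]
The characteristic function of $(Z,Y)$ is $\varphi=\prod_k\varphi_k$, where $\varphi_k=1-p_k+p_ke^{\ii x_k}$. Since $|\varphi_k|^2=1-2v_k(1-\cos x_k)$, we have $|\varphi|\le M$ and $\prod_{l\ne k}|\varphi_l|\le2M$. We claim that
\begin{equation}\label{eq:int}
\iint_\Omega(1+Q)M\,d\theta\,ds\le CJ .
\end{equation}
If $|s|\le1/L$, then $|x_k|\le\pi+1$ and so $1-\cos x_k\ge x_k^2/12$. Thus, $M\le e^{-Q/12}$, and a Gaussian integration bounds this part of the integral by $CJ$.

For larger $|s|$ we use the auxiliary list. Suppose that two of its indices $k,l$ have $z=|x_k-x_l|\le5/2$. Then
\[
v_k(1-\cos x_k)+v_l(1-\cos x_l)\ge\tfrac1{10}\big(2-2\cos(z/2)\big)\ge z^2/50 .
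\]
If $1/L\le|s|<2$, the entries $0$ and $-1$ give $200L^3$ disjoint pairs with $1/(2L)\le z\le5/2$. If $2\le|s|\le D/2$, choose $j\le L$ with $2^j\le|s|<2^{j+1}$. The entries $0$ and $-2^{-j}$ then give $200L$ disjoint pairs with $1/2\le z\le5/2$. In both cases $M\le e^{-L}\le D^{-9}$. Since $Q\le CD^3L^2$ and $\Omega$ has area $2\pi D$, this part of the integral is at most $CD^{-2}\le CJ$. This proves~\eqref{eq:int}.

\medskip\noindent\textbf{Smoothing.} We use the classical smoothing by a kernel with compactly supported Fourier transform. Let $\xi$ be independent of the $X_k$, with density proportional to $(\sin(z/4)/z)^4$. It has a finite first moment, and its characteristic function $\chi$ vanishes outside $[-1,1]$. Put $\zeta=2\xi/D$, $h(z)=e^{-z}\mathbf 1_{\{z\ge0\}}$, and
\[
g_t=\mathbf 1_{\{Z=m\}}h(Y-t),\qquad\tilde g_t=\mathbf 1_{\{Z=m\}}h(Y+\zeta-t).
\]
For every function $f$ of $X=(X_k)_{k\in I}$, Fourier inversion gives
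\begin{equation}\label{eq:inv}
\E[f\tilde g_t]=\iint_\Omega\Theta\,e^{-\ii st}\,\E\big[fe^{\ii(\theta Z+sY)}\big]\,d\theta\,ds,\qquad\Theta=\frac{e^{-\ii\theta m}\chi(2s/D)}{4\pi^2(1+\ii s)},
\end{equation}
and $|\Theta|\le1$. In the same way, the measure $\Pr(Z=m,\,Y+\zeta\in\cdot\,)$ has a density bounded by $\iint_\Omega M\le CJ$. As $|\zeta|\le C/D$ with probability at least $1/2$, it follows that
\[
\Pr(Z=m,\ |Y-y|\le z)\le CJ(z+1/D)\qquad\text{for all }y\in\mathbb{R},\ z\ge0 .
\]
The variation measure $|dh|$ has total mass $2$. Therefore, for every real $z$,
\begin{align*}
\E\big[\mathbf 1_{\{Z=m\}}|h(Y+z-t)-h(Y-t)|\big]&\le\int\Pr(Z=m,\ |Y-t-y|\le|z|)\,|dh|(y)\\
&\le CJ(|z|+1/D).
\end{align*}
Averaging over $z=\zeta$, we obtain
\begin{equation}\label{eq:smooth}
\E|g_t-\tilde g_t|\le CJ/D\qquad\text{for every }t .
\end{equation}

\medskip\noindent\textbf{Choice of the threshold.} The function $G(t)=\E\tilde g_t$ is non-negative, smooth, and tends to $0$ as $t\to\pm\infty$. Let $t_0$ be a point where it is maximal. By~\eqref{eq:int} and~\eqref{eq:inv}, $G\le CJ$ and $|G''|\le\iint_\Omega s^2M\le CJ/\Gamma$.

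To bound $G(t_0)$ from below, consider $Y'=\sum_k(a_k-\bar a)(X_k-p_k)$. On the event $\{Z=m\}$ it equals $Y-y_0$ for a constant $y_0$. Its variance is $\Gamma\ge L^3$, and its summands are bounded by $L$. With $z_0=2\sqrt{\Gamma L}$, Bernstein's inequality gives
\[
\Pr(|Y'|>z_0)\le2\exp\Big(-\frac{z_0^2}{2\Gamma+2Lz_0/3}\Big)\le2e^{-L}\le\frac1{14\sqrt V}.
\]
Thus, the event $\{Z=m,\ |Y-y_0|\le z_0,\ |\zeta|\le1\}$ has probability at least $1/(28\sqrt V)$. The integral of $G$ over $|t-y_0|\le z_0+2$ is then at least $(1-e^{-1})/(28\sqrt V)$, so that $G(t_0)\ge J/(C\sqrt L)$.

From now on, let $|t-t_0|\le1/D$. Using $G'(t_0)=0$, the bound on $G''$, \eqref{eq:smooth} and $D\ge C_0L^3$, we find that
\begin{equation}\label{eq:G}
|G'(t)|\le\frac{CJ}{\Gamma D},\qquad\E g_t\ge\frac J{C\sqrt L}\ge e^{-L}.
\end{equation}

\medskip\noindent\textbf{The frequencies.} We have $|e^{\ii x_k}-1-\ii x_k\varphi_k|\le x_k^2/2+p_kx_k^2\le x_k^2$. Hence,
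\[
\E\big[(X_k-p_k)e^{\ii(\theta Z+sY)}\big]=v_k(e^{\ii x_k}-1)\prod_{l\ne k}\varphi_l
\]
differs from $\ii v_kx_k\varphi$ by at most $2v_kx_k^2M$. Substitute this into~\eqref{eq:inv} and write $x_k=(\theta+s\bar a)+s(a_k-\bar a)$. This yields
\[
\E[(X_k-p_k)\tilde g_t]=\alpha v_k-G'(t)v_k(a_k-\bar a)+\varepsilon_k,
\]
where $\alpha$ does not depend on $k$ and $\sum_k|\varepsilon_k|\le2\iint_\Omega QM\le CJ$.

Summing over $k$ gives $(m-\lambda)G(t)=\alpha V+\sum_k\varepsilon_k$, so $|\alpha|V\le CJ$. By~\eqref{eq:G} and the Cauchy--Schwarz inequality,
\[
|G'(t)|\sum_kv_k|a_k-\bar a|\le|G'(t)|\sqrt{V\Gamma}\le CJ .
\]
Therefore, $\sum_k|\E[(X_k-p_k)\tilde g_t]|\le CJ$. On the event $\{Z=m\}$ we have $\sum_k|X_k-p_k|\le m+\lambda\le5D$. So~\eqref{eq:smooth} allows us to remove the smoothing:
\begin{equation}\label{eq:final}
\sum_k\big|\E[(X_k-p_k)g_t]\big|\le CJ .
\end{equation}

\medskip\noindent\textbf{Return to the uniform distribution.} The probability that $\{k\mid X_k=1\}$ equals $R$ is $e^{a(R)}\prod_k(1-p_k)$. After multiplication by $g_t$, it becomes the constant $e^t\prod_k(1-p_k)$ if $R\in\mathcal F_t$, and $0$ otherwise. Since $\E g_t>0$, the family $\mathcal F_t$ is non-empty, and its uniform distribution has density $g_t/\E g_t$ with respect to the law of $X$. Dividing~\eqref{eq:final} by $\E g_t$ and using~\eqref{eq:G}, we get
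\[
\sum_k|\Pr(k\in R)-p_k|\le C\sqrt L .
\]
Furthermore, $\Pr(a(R)-t\ge z)\le e^{-z}/\E g_t\le e^{L-z}$ for $z\ge0$, so $\E[a(R)-t]\le L+1\le2L$. Finally, $-mL\le a(R)\le0$ for every $R\in\mathcal F_t$, and thus $0\ge t\ge-(m+2)L\ge-3DL$.
\end{proof}

\end{document}
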